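# Exact Inference in Markov Models under Constraints: Complexity Results for Weakly Ambiguous Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-free grammar is weakly ambiguous if its non-terminals generate pairwise disjoint languages. Rivaud and Pachet proposed a polynomial algorithm for the probability that a Markov sequence satisfies such a grammar. Their argument needs any two ways of cutting a word at the root of a parse tree to differ by one reassociation, which weak ambiguity does not guarantee.

Our main result is that allowing two reassociations already makes the problem #P-hard when the grammar is part of the input. This holds for every fixed rational Markov model that can emit exponentially many sequences. Under the Strong Exponential Time Hypothesis, enumerating these sequences then has the optimal exponential rate. We also give one fixed weakly ambiguous grammar, with at most two parse trees per word, for which the problem is #P-hard under unary constraints. When one reassociation does suffice, we give a polynomial algorithm and show that the language is unambiguous.

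## 1 Introduction

A Markov model scores a sequence by a product of local factors. This makes inference easy, but gives no control over the long-range form of the sequence. One remedy is to condition the model on a hard constraint, and to draw each letter from its exact conditional distribution. The required probabilities can be computed in polynomial time for deterministic automata [2] and for unambiguous context-free grammars [1, 4]. For general grammars they are #P-hard to compute [1].

The main contribution of Rivaud and Pachet [1] is a class meant to remain tractable despite ambiguity, the weakly ambiguous grammars. Their recurrence adds up the ways of cutting a word in two and subtracts the words counted twice. Its stated running time is $O(n^4|G|^5)$ for sequences of length $n$.

In this paper, we determine how far this idea can be taken. We call *cut diameter* the number of reassociations needed to pass from one cut of a word to another. The argument of [1] asserts that weak ambiguity forces the diameter to be at most one. This is false, and the complexity changes completely between one and two.

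- At diameter two, with the grammar as input, exact inference is #P-hard for every fixed rational model whose support grows at a rate $\lambda>1$. Under the Strong Exponential Time Hypothesis (SETH), the base in the cost $\lambda^n$ of enumeration cannot be lowered (Theorem 1). In particular, the algorithm of [1] has no polynomial replacement unless $\mathrm{FP}=\#\mathrm P$.
- Without a bound on the diameter, one fixed weakly ambiguous grammar with at most two parse trees per word is #P-hard under unary constraints (Theorem 2).
- At diameter one, $O(n^2|G|^2q^3)$ arithmetic operations suffice over $q$ letters, but only unambiguous languages arise (Theorem 3).

The lower bounds concern exact probabilities. They do not exclude samplers that avoid computing them.

## 2 Parse Trees of Weakly Ambiguous Grammars

**Markov model:** A model $\mathcal M$ on an alphabet $\mathcal A$ of $q$ letters has a rational initial distribution $P_0$ and a rational row-stochastic matrix $T$. We set
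$$\mathbb P(w_1\cdots w_n)=P_0(w_1)\prod_{i<n}T(w_i,w_{i+1}).$$
Its *support graph* consists of the transitions of positive probability between letters reachable from the support of $P_0$. Its *growth rate* $\lambda\ge 1$ is the spectral radius of the adjacency matrix of this graph.

**Grammar constraint:** Input grammars are in Chomsky normal form, with rules $X\to AB$ and $X\to a$. We write $L(X)$ for the language of a non-terminal, and $L_G^n$ for the words of length $n$ derived from the initial symbol $S$. The *inference problem* is to compute $\mathbb P(L_G^n)$, with $n$ given in unary. *Unary constraints* further restrict each position to a given set of letters. Hardness is under polynomial-time Turing reductions, and restrictions on the grammar are promises.

**Definition 1** ([1]). A grammar is *weakly ambiguous* if $L(A)\cap L(B)=\emptyset$ for all distinct non-terminals $A,B$.

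**Cuts:** Let $G$ be weakly ambiguous and $w\in L(X)$. A *cut* of $w$ is a factorization $w=\alpha\cdot\beta$ with $\alpha\in L(A)$ and $\beta\in L(B)$ for some rule $X\to AB$. By weak ambiguity, the factorization determines the rule.

**Definition 2.** Two cuts $\alpha\cdot\beta\gamma$ and $\alpha\beta\cdot\gamma$ of a word are *adjacent* if $\alpha\cdot\beta$ is a cut of $\alpha\beta$ and $\beta\cdot\gamma$ is a cut of $\beta\gamma$. The grammar has *cut diameter at most $d$* if, for every word generated by a non-terminal, any two cuts are joined by at most $d$ steps between adjacent cuts.

Adjacent cuts are thus related by the reassociation $\alpha(\beta\gamma)=(\alpha\beta)\gamma$. A grammar of diameter zero is unambiguous. The grammar $S\to SS\mid a$ has exponentially many parse trees per word and diameter one.

**A counterexample:** Section 3.3 of [1] asserts that when two parse trees cut a word as $\alpha\cdot\beta\gamma$ and $\alpha\beta\cdot\gamma$, each of $\alpha,\beta,\gamma$ is generated by a node of both trees. This would give diameter at most one. Consider the grammar with rules $[x]\to x$ for each letter and
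$$S\to[a][bcd]\mid[abc][d],\qquad [bcd]\to[b][cd],\qquad [abc]\to[ab][c],$$
$$[ab]\to[a][b],\qquad [cd]\to[c][d].$$
Its non-terminals generate distinct single words, so it is weakly ambiguous. The word $abcd$ has two cuts, and no non-terminal generates the factor $bc$ between them. The subtracted term of [1] is therefore zero, and the recurrence returns $2\,\mathbb P(abcd)$.

## 3 Exact Inference on Syntactically Correct Markov Sequences

Bounding the number of parse trees is known not to make inference tractable. Bertoni, Goldwurm and Sabadini [3] proved hardness of counting by length for a fixed context-free language. Marzouk and de la Higuera [4] proved NP-hardness for hidden Markov models and grammars with at most two parse trees per word. Amarilli, Monet, Raphaël and Salvati [5] proved #P-hardness for a fixed union of two unambiguous linear languages, with position-dependent letter distributions. In contrast, approximate counting and almost uniform sampling take randomized polynomial time for all grammars [6, 7].

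None of these hardness statements imposes weak ambiguity. The reduction through non-deterministic automata in [1] does not apply either, since a weakly ambiguous right-linear grammar is unambiguous.

### 3.1 Cut diameter two is #P-hard

We use two standard sources of hardness. Counting the satisfying assignments of a 2-CNF formula is #P-complete [8]. SETH [9] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**Theorem 1.** *Fix a rational Markov model with growth rate $\lambda$, and take $G$ and $n$ as input.*

1. *The inference problem can be solved in time $\lambda^n(n|G|)^{O(1)}$ for all grammars. This is polynomial if $\lambda=1$.*
2. *If $\lambda>1$, it is #P-hard for weakly ambiguous grammars of cut diameter at most two.*
3. *If $\lambda>1$ and SETH holds, it cannot be solved for these grammars in time $\lambda^{(1-\varepsilon)n}(n|G|)^{O(1)}$, for any $\varepsilon>0$.*

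*Parts 2 and 3 also hold for computing exact next-letter probabilities in the conditioned model.*

As in [1], the grammar will accept the falsifying assignments of a formula. The difficulty is that a factor belongs to only one non-terminal, so the non-terminal cannot record a free choice of clause. We record that choice in the amount of padding at an end of the factor. Each end makes its own choice, and the two choices commute, which keeps the diameter at two.

**From factorizations to rules:** The following lemma lets us describe a grammar by its cuts.

**Lemma 1.** *Let $W$ be a finite set of non-empty words with an equivalence $\sim$. For each $w\in W$ of length at least two, mark at least one factorization $w=\alpha\cdot\beta$ with $\alpha,\beta\in W$. Assume the following condition.*

> *(C) If $\alpha\cdot\beta$ is marked, $\alpha'\sim\alpha$ and $\beta'\sim\beta$, then $\alpha'\beta'\in W$, $\alpha'\beta'\sim\alpha\beta$, and $\alpha'\cdot\beta'$ is marked.*

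*Take the classes $[w]$ as non-terminals, with rules $[a]\to a$ for the letters of $W$ and $[\alpha\beta]\to[\alpha][\beta]$ for the marked factorizations. Then each class generates exactly its own members. Hence the grammar is weakly ambiguous, and its cuts are exactly the marked factorizations.*

*Proof.* Every word of $W$ is derived from its class, by induction on its length. Every word derived from a class belongs to it, by (C) and induction on the derivation. Marked factorizations are therefore cuts, and every cut is marked by (C). ∎

**Encoding a disjunction:** Let $\mathbf 0,\mathbf 1$ be distinct words of the same length $e$. Let $\mathcal D$ be a set of words of the same length $b$, and let $K\ge2$. We are given Boolean *tests* $\tau_1,\dots,\tau_m$ on $\mathcal D^K$. The test $\tau_i$ depends only on a set $I_i$ of at most $k$ coordinates, and is given by its table. We assume that some tuple passes some test; the other case is trivial in both reductions below.

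Put $*=m+1$, $I_*=\emptyset$ and $g=2m+1$. The value $a\in\mathcal D$ at coordinate $s$ is written as the block
$$c_s(a)=\mathbf 1^{s}\,\mathbf 0^{K+g-s}\,a.$$
All blocks have the same length $\ell>ge$. For $1\le s\le t\le K$, a tuple $y=(y_s,\dots,y_t)$ and $1\le u,v\le *$, define
$$\omega(u,y,v)=\mathbf 0^u\,c_s(y_s)\,\mathbf 0^g\,c_{s+1}(y_{s+1})\,\mathbf 0^g\cdots\mathbf 0^g\,c_t(y_t)\,\mathbf 0^v .$$
This word determines all its parameters. Reading it from the left in steps of $e$ gives $u$ and $s$. Its length is $ue+(t-s)(\ell+ge)+\ell+ve$ with $1\le v\le g$, which gives $t$ and $v$. The tuple $y$ can then be read off.

**Lemma 2.** *In time $(Kmbe)^{O(1)}|\mathcal D|^{O(k)}$ one can build a weakly ambiguous grammar of cut diameter at most two whose language is*
$$\{\omega(*,y,*) : y\in\mathcal D^K\text{ passes at least one test}\}.$$
*Every letter has a non-terminal generating only that letter. All non-terminals other than $S$ generate shorter words than $S$ does.*

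*Proof.* We apply Lemma 1 to three kinds of words.

- The *short* words are the letters and the non-empty factors of the words $\mathbf 0^gc_s(a)\mathbf 0^g$. Each forms its own class.
- The *inner* words are the words $\omega(u,y,v)$ with $s<t$ and $(u,v)\ne(*,*)$. Two of them are equivalent if they have the same $u,s,t,v$ and their tuples agree on $(I_u\cup I_v)\cap[s,t]$.
- The *accepted* words are those in the statement. They form one class $S$.

Short words have length at most $\ell+2ge<2\ell+ge$, so the three kinds are disjoint.

*Marked factorizations.* We mark every factorization of a short word into two non-empty words. For an inner word $\omega(u,y,v)$, we mark the *left* factorizations
$$\begin{aligned}
&\mathbf 0^{*-i}\cdot\omega(i,y,v),\quad 1\le i\le m, &&\text{if }u=*,\\
&\big(\mathbf 0^uc_s(y_s)\mathbf 0^{g-u}\big)\cdot\omega\big(u,(y_{s+1},\dots,y_t),v\big) &&\text{if }u\le m,
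\end{aligned}$$
and the *right* factorizations
$$\begin{aligned}
&\omega(u,y,j)\cdot\mathbf 0^{*-j},\quad 1\le j\le m, &&\text{if }v=*,\\
&\omega\big(u,(y_s,\dots,y_{t-1}),v\big)\cdot\big(\mathbf 0^{g-v}c_t(y_t)\mathbf 0^v\big) &&\text{if }v\le m.
\end{aligned}$$
For an accepted word we use the same formulas, but only with the indices $i$ and $j$ of tests that $y$ passes. Each of these factorizations removes a short word and leaves a short or inner word. Every inner or accepted word has at least one left and one right factorization.

*Condition (C).* There is nothing to check when both factors are short. Otherwise we replace the inner factor by an equivalent word. We treat left factorizations, the right ones being symmetric.

Suppose first that $u=*$. The new tuple $y'$ agrees with $y$ on $(I_i\cup I_v)\cap[s,t]$. If $v\le m$, then $\omega(*,y',v)\sim\omega(*,y,v)$, and the new factorization is marked. If $v=*$, the original word is accepted and $\tau_i(y')=\tau_i(y)$ is true. The new word is then accepted too, and its factorization is marked.

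Suppose now that $u\le m$. The coordinate $y_s$ is unchanged, and so are the coordinates in $(I_u\cup I_v)\cap[s+1,t]$. The new word is an equivalent inner word, and its factorization is marked.

Lemma 1 now gives a weakly ambiguous grammar with the required language.

*Cut diameter.* Any two cuts of a short word are adjacent. For an inner or accepted word, we show that every left cut is adjacent to every right cut. Since both kinds exist, this gives diameter at most two.

A left cut lies in the leading padding or in the first gap $\mathbf 0^g$. A right cut lies in the last gap or in the trailing padding. Unless both lie in the same gap, the left cut comes first, and we can write them as $\alpha\cdot\beta\gamma$ and $\alpha\beta\cdot\gamma$. If $\alpha\beta$ is short, then $\alpha\cdot\beta$ is marked. Otherwise $\alpha\beta$ is an inner word with the same $u$, $s$ and $y_s$ as the whole word, so $\alpha\cdot\beta$ is one of its left factorizations and is again marked. Symmetrically, $\beta\cdot\gamma$ is marked. The two cuts are adjacent.

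If both cuts lie in the same gap, then $t=s+1$ and $u,v\le m$. Since $v<g-u$, the right cut comes first. Writing the cuts as $\alpha\cdot\beta\gamma$ and $\alpha\beta\cdot\gamma$, we have
$$\alpha\beta=\mathbf 0^uc_s(y_s)\mathbf 0^{g-u},\qquad \beta\gamma=\mathbf 0^{g-v}c_t(y_t)\mathbf 0^v .$$
Both words are short, so the cuts are adjacent.

*Size.* There are at most $q+K|\mathcal D|(\ell+2ge)^2$ short words and $(m+1)^2K^2|\mathcal D|^{2k}$ inner classes. By (C), the rules can be listed by choosing a representative of each class and testing each pair of representatives. ∎

**Fitting the Markov model:** Assume $\lambda>1$. Choose a letter $z$ in a strongly connected component of the support graph that has spectral radius $\lambda$. A *loop* is a word $a$ starting with $z$ such that $az$ is a walk in this graph. Its weight $\mathrm{wt}(a)>0$ is the product of the transition probabilities along $az$. Loops are closed under concatenation, and their weights multiply.

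Let $p$ be the period of the component. By the Perron–Frobenius theorem, there are $\Theta(\lambda^b)$ loops of length $b$ for large multiples $b$ of $p$. In particular there are two distinct loops $a,a'$ in which $z$ occurs only once. We take
$$\mathbf 0=aa',\qquad \mathbf 1=a'a .$$
These are distinct loops of equal length and equal weight.

Fix a word $\iota$, possibly empty, with $\mathbb P(\iota z)>0$. We prepend $\iota$ to the language of Lemma 2, using one new non-terminal and one rule per letter. Each new non-terminal generates longer words than all earlier ones, with one cut per word. Weak ambiguity and the diameter bound are therefore preserved. If $\mathcal D$ consists of loops, then
$$\mathbb P\big(\iota\,\omega(*,y,*)\big)=\kappa\prod_{s=1}^K\mathrm{wt}(y_s),\tag{3.1}$$
where $\kappa>0$ does not depend on $y$ and is computable in polynomial time. These words have length
$$n=Kb+O\big(K(K+m)\big).\tag{3.2}$$

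**Complexity:** We now prove Theorem 1.

*Part 1.* There are at most $n^{O(1)}\lambda^n$ words of length $n$ with positive probability. We enumerate them as walks in the support graph, parse each one, and add the probabilities of those accepted.

*Part 2.* Take a 2-CNF formula with $K\ge2$ variables and $m$ clauses. Let $\mathcal D=\{\mathbf 0,\mathbf 1\}$, and let $\tau_i$ say that clause $i$ is false. The grammar is built in polynomial time. By (3.1), $\mathbb P(L_G^n)$ is $\kappa\,\mathrm{wt}(\mathbf 0)^K$ times the number of falsifying assignments. This determines the number of satisfying assignments.

*Part 3.* We group the variables and encode each group by a short word, a standard device in SETH reductions [10]. Suppose that an algorithm runs in time $\lambda^{(1-\varepsilon)n}(n|G|)^{O(1)}$, where we may assume $\varepsilon<1$. Fix $k\ge2$ and a constant $K\ge k$. Take a $k$-CNF formula and add fewer than $K$ unused variables, so that it has $N=Kr$ variables. Split them into $K$ groups of size $r$.

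Let $b$ be the least multiple of $p$ for which there are at least $2^r$ loops of length $b$. Then $\lambda^b=O(2^r)$. Let $\mathcal D$ consist of $2^r$ such loops, found by enumeration and identified with the assignments of a group. For each set of $k$ groups, create a test saying that some clause whose variables lie in these groups is false. There are $m=\binom Kk$ tests.

The formula is unsatisfiable exactly when every tuple passes some test. All the probabilities in (3.1) are positive, so this is equivalent to
$$\mathbb P(L_G^n)=\kappa\Big(\sum_{a\in\mathcal D}\mathrm{wt}(a)\Big)^K .$$
Since $K$ and $m$ are constants, (3.2) gives $\lambda^n=O(2^N)$. The tables and the grammar are built in time $2^{O(kN/K)}N^{O(1)}$. We therefore decide satisfiability in time
$$2^{(1-\varepsilon+Ck/K)N}N^{O(1)},$$
where $C$ depends on neither $k$ nor $K$. Choosing $K>2Ck/\varepsilon$ gives time $O(2^{(1-\varepsilon/2)N})$ for every $k$, contradicting SETH.

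*Next-letter probabilities.* In both reductions, the tables give a word $w\in L_G^n$ with $\mathbb P(w)>0$. The product of the $n$ conditioned next-letter probabilities along $w$ is $\mathbb P(w)/\mathbb P(L_G^n)$. Thus $n$ such queries solve the inference problem. ∎

### 3.2 A fixed grammar is #P-hard under unary constraints

The grammars above grow with the input and have many parse trees per word. We can remove both features if we allow unary constraints and drop the diameter bound. We use the classical device of alternately reversed copies checked by two grammars [11], as do [3, 5]. What we add is disjointness of all the non-terminals.

**Theorem 2.** *There is a fixed weakly ambiguous grammar over nine letters, with at most two parse trees per word, for which inference under unary constraints is #P-hard. The Markov model is that of independent uniform letters.*

**The grammar:** The *digits* are $0,1,\bar0,\bar1$. Each has a value, $0$ or $1$, and we set $\mathrm{bar}(c)=1$ for barred digits and $\mathrm{bar}(c)=0$ otherwise. The other letters are $\star,\circ,\bullet,\vdash,\dashv$. Two letters among the digits and $\star$ *match* if one of them is $\star$ or their values are equal.

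Each letter $c$ has a rule $[c]\to c$. For matching digits $c,d$ and $\beta\in\{0,1\}$, we add
$$M_\beta\to M'_{\beta,c}[d],\qquad M'_{\mathrm{bar}(c),c}\to[c][\circ],\qquad M'_{\beta\vee\mathrm{bar}(c),c}\to[c]M_\beta .$$
For all matching letters $c,d$, we add
$$H\to H'_c[d],\qquad H'_c\to[c][\bullet]\mid[c]H .$$
The remaining rules are
$$Y\to[\vdash][\star]\mid Y[\star]\mid Y[\bullet]\mid YM_1,\qquad Z\to H[\dashv]\mid[\circ]Z\mid HZ,$$
$$S\to Y[\dashv]\mid[\vdash]Z .$$
The symbol $M_\beta$ generates the words $u\circ v$ in which a non-empty digit word $u$ matches the reversal of $v$, and $\beta$ tells whether $u$ has a barred digit. The symbol $H$ generates the matched words $u\bullet v$, with $\star$ allowed. The primed symbols generate such words with the last letter removed, and record the first letter.

**Weak ambiguity:** Only the symbols $[c]$ generate single letters. Among longer words, those of $S$ contain both end markers, those of $Y$ only $\vdash$, and those of $Z$ only $\dashv$. The other symbols generate words with no end marker. The separator distinguishes the $M$ family from the $H$ family, and the parity of the length distinguishes primed from unprimed symbols. The indices $\beta$ and $c$ can be read from the word. Hence the languages are disjoint.

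The $M$ and $H$ families have one parse tree per word. The sets $\{\star,\bullet\}\cup L(M_1)$ and $\{\circ\}\cup L(H)$ are prefix codes, since the position of the separator determines the length of a matched word. So $Y$ and $Z$ also have one parse tree per word, and $S$ has at most two.

**Complexity:** Take a 2-CNF formula with $N$ variables and $m$ clauses. Unary constraints impose the form
$$\vdash\ \star^N\bullet u_1\circ v_1\bullet u_2\circ v_2\bullet\cdots\bullet u_m\circ v_m\bullet\star^N\ \dashv$$
with $v_i\in\{0,1\}^N$ and $|u_i|=N$. At position $j$ of $u_i$ we allow one digit of each value. That digit is barred exactly when giving its value to variable $j$ satisfies clause $i$.

Such a word is derived through $Y$ exactly when each $u_i$ matches the reversal of $v_i$ and has a barred digit. There are $\prod_i s_i$ such words, where $s_i$ is the number of assignments satisfying clause $i$.

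It is derived through $Z$ exactly when $v_i$ matches the reversal of $u_{i+1}$ for each $i<m$. There are $2^{N(m+1)}$ such words.

It is derived through both exactly when all blocks carry the same assignment, alternately reversed, and this assignment satisfies the formula. The probability of satisfying the grammar and the unary constraints is therefore
$$9^{-n}\Big(\prod_i s_i+2^{N(m+1)}-\#\mathrm{SAT}\Big).$$
This proves Theorem 2. ∎

### 3.3 The diameter-one case

The idea of subtracting overlaps, due to [1], can be made to work at diameter one. We organize it as an inclusion–exclusion over sets of cuts.

**Theorem 3.** *For weakly ambiguous grammars of cut diameter at most one, with the Markov model also part of the input, inference takes $O(n^2|G|^2q^3)$ arithmetic operations on numbers of polynomial length. With unary constraints it takes $O(n^3|G|^2q^3)$ operations. The language of every such grammar has an unambiguous grammar, possibly exponentially larger.*

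**Dynamic programming:** Remove the non-terminals that generate nothing. For rules $r=(X\to AB)$ and $r'=(X\to A'B')$, write $r\xrightarrow{E}r'$ if $A'\to AE$ and $B\to EB'$ are rules. By weak ambiguity, $A$ and $E$ determine $A'$. Such a link is thus determined by the two rules $r$ and $B\to EB'$, so there are at most $|G|^2$ links.

Let $f_X=\sum_{w\in L(X)}w$, a formal series in non-commuting letters. For each rule $r=(X\to AB)$, define a series $h_r$ by
$$h_r=f_B-\sum_{r\xrightarrow{E}r'}f_E\,h_{r'}.\tag{3.3}$$
This determines $h_r$ by induction on length, because $f_E$ has no constant term. We claim that
$$f_X=\sum_{X\to a}a+\sum_{r=(X\to AB)}f_A\,h_r.\tag{3.4}$$

Expand (3.3) in the second sum. A word $w$ receives a term $(-1)^j$ for each pair consisting of

- a chain $r_0\xrightarrow{E_1}r_1\cdots\xrightarrow{E_j}r_j$ with $j\ge0$ and $r_i=(X\to A_iB_i)$, and
- a factorization $w=\alpha\beta_1\cdots\beta_j\gamma$ with $\alpha\in L(A_0)$, $\beta_i\in L(E_i)$ and $\gamma\in L(B_j)$.

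For such a pair, induction from the left gives $\alpha\beta_1\cdots\beta_i\in L(A_i)$. Induction from the right gives $\beta_{i+1}\cdots\beta_j\gamma\in L(B_i)$. So $w\in L(X)$, and the factorization selects $j+1$ of its cuts.

Conversely, take a non-empty set of cuts of a word $w\in L(X)$. Consecutive members are adjacent, so they give a chain. This chain is unique by weak ambiguity. If $w$ has $c\ge1$ cuts, its coefficient is therefore
$$\sum_{j\ge0}(-1)^j\binom c{j+1}=1.$$
Single letters come from the first sum, which proves (3.4).

**Markov dependencies:** Let $\mu(a)$ be the matrix obtained from $T$ by setting every row other than row $a$ to zero. Extend $\mu$ multiplicatively to words and linearly to finite sums. Then $\mathbb P(w)$ is the sum of the entries of the row vector $P_0\,\mu(w)$.

We apply $\mu$ to the terms of each length in (3.3) and (3.4). Lengths are processed in increasing order, with all the $f_X$ before the $h_r$ at each length. The matrix for $f_S$ at length $n$ gives $\mathbb P(L_G^n)$.

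**Complexity:** Each rule and each link needs $O(n^2)$ products of $q\times q$ matrices, which gives the first bound. A word of length $j$ has a coefficient of absolute value at most $2^j$ in $h_r$, since each factorization determines at most one chain. All entries therefore have polynomial length.

With unary constraints, we index the matrices by intervals and replace $\mu(a)$ by zero at positions where $a$ is forbidden. This costs another factor $n$. Fixing a prefix in this way gives the exact next-letter probabilities, and hence a polynomial letter-by-letter sampler.

**Removing the ambiguity:** We keep only the last cut of each word, in the spirit of normal-form parsing [12]. Let $\rho(w)$ be the set of rules used at the cuts of $w$. Take one cut $w=\alpha\cdot\beta$, with rule $r=(X\to AB)$.

A rule $r'=(X\to A'B')$ is used at a later cut exactly when $r\xrightarrow{E}r'$ for some $(B\to EB')\in\rho(\beta)$. Necessity follows from adjacency, and sufficiency from the rule $A'\to AE$. The rules at later cuts thus form a set $F^+(r,\rho(\beta))$ depending only on its two arguments. Symmetrically, the rules at earlier cuts form a set $F^-(r,\rho(\alpha))$.

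Take as new non-terminals the pairs $(X,\sigma)$, where $\sigma$ is a set of rules. Include $(X,\emptyset)\to a$ for each rule $X\to a$. For each $r=(X\to AB)$, include
$$\big(X,\{r\}\cup F^-(r,\sigma)\big)\to(A,\sigma)(B,\sigma')\qquad\text{whenever }F^+(r,\sigma')=\emptyset .$$
By induction on length, $(X,\sigma)$ generates exactly the words $w\in L(X)$ with $\rho(w)=\sigma$. Each has one parse tree, because only its last cut can be used. A new initial symbol with unit rules to the pairs $(S,\sigma)$ gives an unambiguous grammar for the language. This proves Theorem 3. ∎

## 4 Conclusion

For weakly ambiguous grammars given as input, exact inference is polynomial at cut diameter one, where the languages are all unambiguous. At diameter two it is #P-hard for every fixed rational Markov model with growth rate greater than one, and under SETH enumeration has the optimal exponential rate.

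We leave two questions open. The first is whether a single fixed grammar of finite cut diameter can be #P-hard under unary constraints. The second is whether grammars of diameter one can be made unambiguous with only a polynomial increase in size.
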